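# Student Likelihood with an Unknown Error Law in the Space-Time Autoregressive Model with a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We fit a space-time autoregression with a neural network mean by a Student likelihood with $\nu>1$ degrees of freedom, a free intercept and a free scale. The true errors are only assumed to be i.i.d., with a finite moment of some positive order and no atom of mass $\nu/(\nu+1)$ or more. The system is stable and the weights have bounded degrees. Either they come from an undirected graph or the simultaneous coefficient is restricted to be nonnegative.

We prove an oracle inequality for the global maximizer, allowing networks of growing width. With a correct network of fixed width and $N$ observations, the autoregressive coefficients are estimated at rate $(\ln N/N)^{1/2}$. The rate improves automatically to $(\ln N/N)^{1/\alpha_0}$ for errors of tail index $\alpha_0<2$. Both rates are optimal up to the logarithm.

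With finite variance and an identified network the estimator is asymptotically normal. On a lattice its efficiency relative to the Gaussian likelihood is then at least $((\nu-1)/(\nu+1))^2$. For directed weights and negative dependence it can be inconsistent, and we find the exact local threshold for doubly stochastic weights.

## 1 Introduction

Observations on a map influence one another within the same period, and their errors are often far from normal. Wang and Andrews [1] address both features with the PSTAR-ANN$(p)$ model, a space-time autoregression whose covariates enter through a neural network. Their likelihood theory takes the error density as known. In their election application they assume a Student density with 8 degrees of freedom. Such a choice is only a working approximation, so the practical question is what the estimator does when it is wrong.

For the Gaussian likelihood, Lee [2] and Yu, de Jong and Lee [3] answer this question in linear models whose errors have more than four moments. With heavier tails the Gaussian estimator can be inconsistent (Section 6.1). For other likelihoods, Newey and Steigerwald [4] showed the importance of a free location parameter. Simultaneous equations add a difficulty familiar from source separation: a wrong density can make the true parameter a saddle point [5].

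The closest work is that of Jin and Wang [6]. They treat non-Gaussian pseudo-likelihoods for linear cross-sectional spatial models, under moment and identification conditions. As we recall it, one set of their conditions assumes an inequality of Hadamard type, which is combined with conditioning on the other errors. We use the same device and claim no novelty for it. Mutis, Beyaztas and Shang [7] construct a redescending spatial estimator and assume that its population equation has a unique root. Faster rates under infinite variance are classical for M-estimators in time series [8], where the regressors precede the errors.

This paper proves four results, under the bounded-degree, stability and error conditions given in the abstract.

1. For undirected weights, or a simultaneous coefficient restricted to be nonnegative, the global maximizer satisfies an oracle inequality whose rate adapts to the unknown tails (Theorem 1). The errors may be skewed, multimodal or discrete, and need not have a mean. No identification condition is assumed.
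2. For the same weights, the network may also be wrong, provided covariates and shocks form i.i.d. pairs and the shocks have a bounded conditional density (Theorem 2).
3. With finite variance and an identified network of fixed width, the estimator is asymptotically normal. On a lattice it obeys a sharp efficiency bound (Theorem 3).
4. For directed, doubly stochastic weights, the exact threshold above which a consistent local maximizer is guaranteed is $\phi_0=-(\sqrt\nu-1)/(\sqrt\nu+1)$ (Theorem 4). For negative dependence on directed graphs we obtain only this local result.

The main work is the uniform likelihood inequality in Proposition 1. Each residual can depend on every error of its period, and one outlier can disturb a large part of the graph. We control moderate errors by exponential tilting, and reveal the large ones in decreasing order of size.

## 2 PSTAR-ANN$(p)$ model

There are $n$ sites and $T$ periods, and $N=nT\to\infty$. The number $T$ may be bounded. The data follow

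$$Y_t=\sum_{j=0}^p\phi_j^*WY_{t-j}+m^*(X_t)+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where $m^*$ acts on each row $x_{s,t}\in\mathbb R^q$ of $X_t$. Except in Theorem 2, covariates are nonrandom, and initial values always are. Exogenous random covariates are covered by conditioning.

The mean is fitted from a class $\mathcal M=\mathcal M_N$ of networks

$$m(x)=\mu+x'\beta+\sum_{k=1}^h\lambda_kF(x'\gamma_k+\gamma_{k0}),\qquad F(u)=(1+e^{-u})^{-1}.$$

The biases $\gamma_{k0}$ may be omitted, as in [1]. Write $i=(s,t)$ and $Z_i=((WY_t)_s,\dots,(WY_{t-p})_s)'$. The residuals are $e_i=y_i-\phi'Z_i-m(x_i)$.

We put $\delta=\phi-\phi^*$ and use $|\cdot|$ for the maximum norm. Positive constants $c,C$ may change from line to line. They may depend on $\nu$, the error law and the bounds in the assumptions, but not on $N$.

## 3 The Model and the Likelihood Function

### 3.1 The Model

Stack the $T$ periods. Let $\mathbf W_j$ be the $N\times N$ matrix that applies $W$ and lags by $j$ periods, and let $\mathbf A=I-\sum_j\phi_j^*\mathbf W_j$. Define

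$$G(\phi_0)=W(I-\phi_0W)^{-1},\qquad G=G(\phi_0^*),\qquad B=(I-\phi_0W)(I-\phi_0^*W)^{-1}=I-\delta_0G.$$

Let $K=K(\delta)$ be $\sum_j\delta_j\mathbf W_j\mathbf A^{-1}$ with its diagonal set to zero, and write $B_i=B_{ss}$. Solving (1) gives

$$e_i=B_i\varepsilon_i-\sum_{j\ne i}K_{ij}\varepsilon_j-v_i, \tag{2}$$

where $v_i=v_i(\phi,m)$ is nonrandom.

### 3.2 Likelihood Function

Fix $\nu>1$, and let $\rho(u)=\frac{\nu+1}2\ln(1+u^2/\nu)$ and $\psi=\rho'$. The functions $\psi(u)$, $\psi'(u)$ and $u\psi(u)$ are bounded. The working log-likelihood is

$$\mathcal L(\phi,m,\sigma)=T\ln\det(I-\phi_0W)-N\ln\sigma-\sum_i\rho(e_i/\sigma).$$

This is the Student likelihood of [1] with the scale set free. Let $(\hat\phi,\hat m,\hat\sigma)$ maximize it, to within 1, over $\Phi\times\mathcal M\times(0,\infty)$.

**Assumption 1.** $W$ has nonnegative entries, zero diagonal and unit row sums. Each row and column has at most $d$ nonzero entries. The set $\Phi$ is compact, contains $\phi^*$, and satisfies $\sup_\Phi|\phi_0|<1$. Also $T\ge p+1$.

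**Assumption 2.** The absolute row and column sums of $\mathbf A^{-1}$ are bounded. The covariates, the values $m^*(x_i)$ and the initial values are bounded by a fixed power of $N$.

**Assumption 3.** Either (a) $W$ is the row standardization of a symmetric nonnegative matrix, or (b) $\phi_0\ge0$ throughout $\Phi$.

**Assumption 4.** The errors are i.i.d., $E|\varepsilon|^\alpha<\infty$ for some $\alpha\in(0,1]$, and every atom has mass less than $\nu/(\nu+1)$.

**Assumption 5.** There is $V=V_N\ge1$ with $V\ln N=o(N)$ such that the following holds for each $b>0$. The vectors $(m(x_i))_i$, $m\in\mathcal M$, clipped to $[-N^b,N^b]$, have an $N^{-b}$-net in the maximum norm with at most $\exp(C_bV\ln N)$ elements.

Queen contiguity satisfies the conditions on $W$ in Assumptions 1 and 3(a), as does any contiguity graph with degrees between 1 and $d$. For these graphs the column sums of $W^k$ are at most $d$. The bound on $\mathbf A^{-1}$ therefore holds if $\sum_j|\phi_j^*|<1$, and also whenever $T$ is bounded.

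Assumption 5 holds with $V=h+1$ if the network coefficients are bounded by a power of $N$. With unrestricted coefficients it holds with $V=(h+1)^4$. Indeed, the pseudo-dimension is $O((h+1)^4)$ [11], and pseudo-dimension $V$ gives nets of the required size [12, Theorem 12.2].

Under Assumption 4, the function $E\rho((\varepsilon-\mu)/\sigma)+\ln\sigma$ has a unique minimizer over $\mathbb R\times(0,\infty)$ [9, 10]. We absorb the minimizing $\mu$ into $m^*$ and choose units in which the minimizing $\sigma$ is 1. Thus

$$E\psi(\varepsilon)=0,\qquad E\,\varepsilon\psi(\varepsilon)=1. \tag{3}$$

Some bound on atoms is unavoidable. With a correct mean and an atom larger than $\nu/(\nu+1)$, the likelihood is unbounded as $\sigma\to0$.

## 4 Model Identification

Define

$$a_i=B_i/\sigma,\qquad w_i=\Big(\sum_{j\ne i}K_{ij}\varepsilon_j+v_i\Big)\Big/\sigma,\qquad \xi(u;a,w)=\rho(u)-\rho(au-w)+\ln a.$$

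With $\xi_i=\xi(\varepsilon_i;a_i,w_i)$ and $\mathcal L^*=\mathcal L(\phi^*,m^*,1)$, equation (2) gives

$$\mathcal L-\mathcal L^*=\sum_i\xi_i-T\,H(\phi_0),\qquad H(\phi_0)=\sum_{s=1}^n\ln B_{ss}-\ln\det B. \tag{4}$$

Note that $w_i$ does not involve $\varepsilon_i$.

**Lemma 1.** Under Assumptions 1 and 2, uniformly on $\Phi$:

(i) $c\le B_i\le C$, and the absolute row and column sums of $K$ are at most $C|\delta|$.

(ii) If $\delta\ne0$, every $i=(s,t)$ with $t>p$ has a partner $j(i)\ne i$ with $|K_{i,j(i)}|\ge c|\delta|$. Each index is a partner at most $C$ times.

*Proof.* Let $f_k$ be the probability that the Markov chain with transition matrix $W$, started at $s$, first returns at step $k$. Put $\varphi=\sum_kf_k(\phi_0^*)^{k-1}$, so that $|\varphi|\le1$. The renewal equation gives $G_{ss}=\varphi/(1-\phi_0^*\varphi)$. Hence

$$B_{ss}=\frac{1-\phi_0\varphi}{1-\phi_0^*\varphi},\qquad 1+\phi_0^*G_{ss}\ge\tfrac12. \tag{5}$$

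Together with Assumption 2 this proves (i).

For (ii), choose $s'$ with $W_{ss'}\ge1/d$. The identity $G(I-\phi_0^*W)=W$ gives

$$G_{ss'}-\phi_0^*\sum_{k\ne s}G_{sk}W_{ks'}=W_{ss'}(1+\phi_0^*G_{ss}).$$

So every row of $G$ has an off-diagonal entry of modulus at least $1/(2d(d+1))$.

For a small constant $\eta$, let $l$ be the first index with $|\delta_l|\ge\eta^{p-l}|\delta|$. Then $|\delta_j|\le\eta|\delta_l|$ for $j<l$. Off its diagonal, the block $(t,t-l)$ of $K$ equals $\delta_lG$ up to entries of size $C\eta|\delta_l|$. This supplies $j(i)$. The last claim follows from the column sums. ∎

**Lemma 2.** Under Assumption 1, $|H(\phi_0)|\le Cn\delta_0^2$. If Assumption 3 also holds, then $H\ge0$ on $\Phi$.

*Proof.* Differentiate $H$ and use the diagonal of the identity $BG(\phi_0)=G$. This gives

$$H'(\phi_0)=\delta_0\sum_{s\ne s'}G_{ss'}\,G(\phi_0)_{s's}/B_{ss},\qquad H(\phi_0^*)=0.$$

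The first claim follows from the bounded row sums. In case (b) all entries of $G$ and $G(\phi_0)$ are nonnegative, so $H\ge0$.

In case (a), a diagonal similarity makes $W$ symmetric and $B$ positive definite. It preserves diagonals and determinants, so Hadamard's inequality applies. ∎

**Lemma 3.** (i) Let $\ell_\sigma(u)=\rho(u/\sigma)+\ln\sigma$ and $\Delta=1+(u-u')^2/(4\nu\sigma^2)$. Then

$$\ell_\sigma(u)+\ell_\sigma(u')\ge2\,\ell_{\sigma\sqrt\Delta}\Big(\frac{u+u'}2\Big)+\frac{\nu-1}2\ln\Delta.$$

(ii) Let Assumption 4 hold, let $a$ range over a compact subset of $(0,\infty)$, and put $D(a,w)=(a-1)^2+\min(1,w^2)$. There are $L,c_0>0$ such that $\bar\xi=\max(\xi,-L)$ satisfies, for all real $u$ and $w$,

$$E\bar\xi(\varepsilon;a,w)\le-3c_0D,\qquad |\bar\xi|\le C\sqrt D\,(1+\rho(u)),\qquad \bar\xi\le\rho(u)+C. \tag{6}$$

Moreover, $\bar\xi$ is Lipschitz in $w$, uniformly in $u$ and $a$.

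*Proof.* (i) Write $u,u'=\sigma\sqrt\nu\,(y\pm g)$, so that $\Delta=1+g^2$. Since $(\Delta+y^2)^2\ge4\Delta y^2$,

$$\{1+(y+g)^2\}\{1+(y-g)^2\}=(\Delta+y^2)^2-4y^2g^2\ge(\Delta+y^2)^2/\Delta.$$

Take logarithms.

(ii) The function $-E\xi$ has its unique minimum, zero, at $(a,w)=(1,0)$. Put $\omega=(\nu+1)/(\nu+\varepsilon^2)$. By (3), $E\omega=E\omega\varepsilon^2=1$ and $E\omega\varepsilon=0$. Also $\psi'(\varepsilon)=\omega-2\omega^2\varepsilon^2/(\nu+1)$. Combine these facts with the identity

$$4\nu u^2(bu-w)^2+(wu^2+2b\nu u-w\nu)^2=(\nu+u^2)\{4\nu bu(bu-w)+w^2(\nu+u^2)\}.$$

The Hessian of $-E\xi$ at its minimum, in the direction $(b,w)$, is then

$$E\psi'(\varepsilon)(b\varepsilon-w)^2+b^2=\frac{\nu-1}{2\nu}w^2+\frac{\nu+1}{2\nu}E\Big(\frac{w\varepsilon^2+2b\nu\varepsilon-w\nu}{\nu+\varepsilon^2}\Big)^2. \tag{7}$$

This form is positive definite. Hence $E\xi\le-cD$ on every bounded range of $w$.

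We also have $|\xi|\le C(|a-1|+|w|)$ and $\xi\le\rho(u)+C_1$. Fix a bounded interval of probability at least $1/2$. For $u$ in this interval and $|w|$ above a large constant $C_2\ge1$, we have $\xi\le-L_0$, where $L_0=2(E\rho(\varepsilon)+C_1+1)$.

Take $L\ge L_0$ so large that $\bar\xi=\xi$ for $|w|\le C_2$. For $|w|>C_2$ we then have $E\bar\xi\le-1$, while $D$ lies between 1 and $C$. This proves (6). The Lipschitz property holds because $\psi$ is bounded. ∎

## 5 Asymptotic Results

### 5.1 Consistency Results

The rate is governed by the truncated second moment. Put

$$U(M)=E[\varepsilon^2;|\varepsilon|\le M],\qquad \pi(M)=P(|\varepsilon|>M),\qquad \kappa(r)=\sup_{M\ge1/r}U(M)/M^2,$$

with $\kappa(0)=0$. The function $\kappa$ is nondecreasing and at most 1. On bounded ranges of $r$,

$$cr^2\le\kappa(r)\le Cr^\alpha,\qquad \kappa(2r)\le4\kappa(r),\qquad E\min(1,r^2\varepsilon^2)\le C\kappa(r)\ln\frac e{\kappa(r)}. \tag{8}$$

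The last bound holds because the shell $2^l<r|\varepsilon|\le2^{l+1}$ has probability at most $\min\{4\kappa(r),C2^{-\alpha l}\}$.

In Lemmas 4–6, Assumptions 1, 2 and 4 hold. The parameter $(\phi,m,\sigma)$ is nonrandom, the values $m(x_i)$ are arbitrary, and $\sigma$ lies in a fixed compact subset of $(0,\infty)$.

For $z\ge1$, a bound *holds at level $z$* if it fails with probability at most $Ce^{-z}$ outside one exceptional event. That event has probability $O(1/N)$ and depends on neither the parameter nor $z$. Outside it, $\max_i|\varepsilon_i|\le N^{2/\alpha}$. In addition, the averages of $1\{|\varepsilon_i|>M\}$ and $\rho(\varepsilon_i)1\{|\varepsilon_i|>M\}$ are within fixed tolerances of their means, for the finitely many constants $M$ used below. Markov's and Chebyshev's inequalities justify this.

Write

$$O_M=\{i:|\varepsilon_i|>M\},\qquad D_i=D(a_i,w_i),\qquad \Sigma_M=\sum_{i\notin O_M}D_i.$$

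Let $\mathcal G_M$ be generated by $O_M$ and the errors on it. Given $\mathcal G_M$, the remaining errors are i.i.d. with the conditional law $P_M$ of $\varepsilon$ given $|\varepsilon|\le M$.

Fix $M_0\ge2$ so large that $P_{M_0}$ is nondegenerate and $\pi(M_0)$ is small. By Lemma 1(ii), outside the exceptional event $|O_{M_0}|\le N/2$ and at least $cN$ pairs $(i,j(i))$ avoid $O_{M_0}$.

The first lemma treats the moderate errors. Its proof differentiates a moment generating function and conditions on all sites but one, in the spirit of Chatterjee [13].

**Lemma 4.** There is $\lambda_0>0$ with the following property. If $M\ge M_0$, $0<\lambda\le\lambda_0$ and $\lambda|\delta|M\le1$, then at level $z$

$$\sum_{i\notin O_M}\xi_i\le-c_0\Sigma_M+CN\{\lambda^2|\delta|^2U(M)+\pi(M)^{3/2}\}+z/\lambda.$$

For $\delta=0$ one may take $M=\infty$ and omit the middle term.

*Proof.* Condition on $\mathcal G_M$ and let $S=\sum_{i\notin O_M}(\bar\xi_i+c_0D_i)$. Write $E^\lambda$ for expectation under the law reweighted by $e^{\lambda S}$.

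As a function of one error $\varepsilon_i=u$,

$$S=\bar\xi(u;a_i,w_i)+g(u)+\text{const},\qquad |g(u)|\le C|\delta||u|.$$

This uses the Lipschitz property and the column sums of $K$. The reweighted conditional law of $\varepsilon_i$ has a density $f\propto e^{\lambda(\bar\xi+g)}$ with respect to $P_M$. Its normalizing constant is bounded below, because $\lambda|g|\le C$ and $\bar\xi\ge-L$. Furthermore,

$$|e^{\lambda(\bar\xi+g)}-1|\le C|e^{\lambda\bar\xi}-1|+C\lambda|g|.$$

If $2\lambda_0(\nu+1)<\alpha$, then (6) and Assumption 4 give

$$\|f-1\|_{L^2(P_M)}\le C\lambda\{\sqrt{D_i}+|\delta|U(M)^{1/2}\}.$$

By (6) and Hölder's inequality, the $P_M$-mean of $\bar\xi$ is at most $-3c_0D_i+C\sqrt{D_i}\,\pi(M)^{3/4}$. The Cauchy–Schwarz inequality now gives, for small $\lambda_0$,

$$E^\lambda[\bar\xi_i\mid\varepsilon_j,\ j\ne i]\le-c_0D_i+C\{\lambda^2|\delta|^2U(M)+\pi(M)^{3/2}\}.$$

Summing over $i$ bounds $E^\lambda S=\frac d{d\lambda}\ln Ee^{\lambda S}$. Integrate from 0 to $\lambda$ and apply Markov's inequality. ∎

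The second lemma shows that a wrong $\phi$ transmits errors to other sites, whatever the fitted mean.

**Lemma 5.** If $\delta\ne0$ and $M\ge\max(M_0,1/|\delta|)$, then at level $z$

$$\Sigma_{M_0}\ge cN\,U(M)/M^2-z.$$

*Proof.* Condition on $\mathcal G_M$. We may suppose that $cN$ pairs $(i,j(i))$ avoid $O_M$. Put

$$\tilde w_i=\frac{w_i}{|\delta|M},\qquad S=\sum_i1\{|\varepsilon_i|\le M_0\}\min(1,\tilde w_i^2)\le\Sigma_{M_0}.$$

Changing one error within $[-M,M]$ changes $S$ by at most $C$. Reweight the law by $e^{-\lambda S}$, with $0\le\lambda\le1$. Given all other errors, each of the pairs $(\varepsilon_i,\varepsilon_{j(i)})$ then has density at least $c$ with respect to $P_M\otimes P_M$.

Under this conditioning, $\tilde w_i=k\varepsilon_{j(i)}/M+v$, with $v$ fixed and $c\le|k|\le C$. For independent $\varepsilon,\varepsilon'\sim P_M$,

$$E\min\{1,(k\varepsilon/M+v)^2\}\ge\tfrac14E\min\{1,k^2(\varepsilon-\varepsilon')^2/M^2\}\ge c\,E(\varepsilon-\varepsilon')^2/M^2.$$

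Moreover $E(\varepsilon-\varepsilon')^2\ge cU(M)$. To see this, use the nondegeneracy of $P_{M_0}$ and, separately, the event $|\varepsilon'|\le M_0$, $|\varepsilon|>2M_0$.

The reweighted mean of $S$ is therefore at least $cNU(M)/M^2$. Integrating over $\lambda$ gives $Ee^{-S}\le\exp\{-cNU(M)/M^2\}$, and Markov's inequality finishes the proof. ∎

A large error can increase the likelihood substantially if it is cancelled by what reaches its site from elsewhere. The third lemma bounds this effect.

**Lemma 6.** For small $|\delta|>0$ and $M=1/|\delta|$, at level $z$

$$\sum_{i\in O_M}\xi_i\le C|O_M|\{|\sigma-1|+|\delta|^{\alpha/2}\}+C|\delta|^{\alpha/2}\Sigma_M+Cz.$$

*Proof.* Call $i\in O_M$ *matched* if $|w_i|>|\delta|^{1/2}|\varepsilon_i|$. At an unmatched site, $a_i\varepsilon_i-w_i=a'\varepsilon_i$ with $|a'-a_i|\le|\delta|^{1/2}$. Since $u\psi(u)$ is bounded, such a site has $\xi_i\le C(|\sigma-1|+|\delta|^{1/2})$.

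Let $R_l=2^lM$, and let shell $l$ consist of the sites with $R_l<|\varepsilon_i|\le R_{l+1}$. Only the shells with $R_l\le N^{2/\alpha}$ matter. Every site in shell $l$ has $\xi_i\le C\ln R_l$.

Compute $w_i^{(l)}$ like $w_i$, but with all errors of modulus at most $R_{l+1}$ replaced by zero. It is $\mathcal G_{R_{l+1}}$-measurable, and the row sums of $K$ give $|w_i-w_i^{(l)}|\le C|\delta|R_l$. Define

$$A_l=\{i:|w_i^{(l)}|\ge\tfrac12|\delta|^{1/2}R_l\}.$$

For small $|\delta|$, the set $A_l$ contains every matched site of shell $l$. Each member of $A_l$ has $|w_i|\ge1$, so $|A_l|\le\Sigma_M+|O_M|$.

Let $n_l$ count the members of $A_l$ in shell $l$. Given $\mathcal G_{R_{l+1}}$, it is binomial, with at most $|A_l|$ trials and success probability at most $CR_l^{-\alpha}$. Thus

$$E[R_l^{\alpha n_l/2}\mid\mathcal G_{R_{l+1}}]\le\exp(C|A_l|R_l^{-\alpha/2}).$$

Divide by the right side and multiply over the shells in decreasing order. The products form a supermartingale. Hence, except with probability $e^{-z}$,

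$$\frac\alpha2\sum_ln_l\ln R_l\le C\sum_l|A_l|R_l^{-\alpha/2}+z\le C|\delta|^{\alpha/2}(\Sigma_M+|O_M|)+z.$$

This bounds the contribution of the matched sites. ∎

We measure the distance from the truth by

$$\Lambda(\phi,m,\sigma)=\kappa(|\delta|)+\min\{1,(\sigma-1)^2\}+\frac1{N\ln N}\sum_i\min\{1,(e_i-\varepsilon_i)^2\}.$$

**Proposition 1.** Under Assumptions 1, 2, 4 and 5, with probability $1-O(1/N)$,

$$\mathcal L(\phi,m,\sigma)-\mathcal L^*+T\,H(\phi_0)\le-cN\Lambda(\phi,m,\sigma)+CV\ln N$$

simultaneously for all $\phi\in\Phi$, $m\in\mathcal M$ and $\sigma>0$.

*Proof.* By (4), the left side is $\sum_i\xi_i$.

*Step 1: a finite net.* Outside the exceptional event, all $|\varepsilon_i|$, $|Z_i|$ and $|y_i-\phi'Z_i|$ are at most $N^b/4$, for some $b\ge2$. Clipping $m$ at $\pm N^b$ cannot decrease $\mathcal L$ and does not change $\Lambda$. We may therefore work with clipped means.

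Combine Assumption 5 with a net of $\Phi$ of mesh $N^{-b'}$, where $b'$ is large. We obtain a nonrandom net of pairs $(\phi,m)$, of size at most $\exp(CV\ln N)$, which approximates all residuals to within $CN^{-2}$.

*Step 2: the range of the scale.* Choose $g_0<g_1<\nu/(\nu+1)$ above the largest atom. Choose $\eta>0$ so that every interval of length $4\eta/\inf B_i$ has probability at most $g_0$. Let $\zeta$ be a Lipschitz function with $1_{[-\eta,\eta]}\le\zeta\le1_{[-2\eta,2\eta]}$.

Condition on $\mathcal G_M$ for a large constant $M$. By (2), the sum $\sum_{i\notin O_M}\zeta(e_i)$ has mean at most $Ng_0/(1-\pi(M))$. Changing one error changes it by at most a constant. McDiarmid's inequality gives

$$\#\{i:|e_i|\le\eta\}\le g_1N$$

except with probability $e^{-cN}$, outside the exceptional event. Since $V\ln N=o(N)$, this holds on the whole net. It then holds for all $(\phi,m)$ with $\eta/2$ in place of $\eta$.

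Because $(\nu+1)(1-g_1)>1$, the derivative

$$\frac{\partial\mathcal L}{\partial\ln\sigma}=-N+(\nu+1)\sum_i\frac{e_i^2}{\nu\sigma^2+e_i^2}$$

is positive for $\sigma\le\underline\sigma$, where $\underline\sigma<1/2$ is a constant. At the other end, $\sum_i\xi_i\le CN-N\ln\sigma\le-N$ for $\sigma\ge\bar\sigma$. Since $\Lambda$ is bounded above, and is at least $1/4$ at $\sigma=\underline\sigma$, it suffices to treat $\sigma\in[\underline\sigma,\bar\sigma]$.

*Step 3: one parameter with small $\delta$.* We claim that at level $z$

$$\sum_i\xi_i\le-cN\Lambda+Cz. \tag{9}$$

For $\delta=0$ this follows from Lemma 4. Now let $0<|\delta|\le\bar\delta$, with $\bar\delta\le1/M_0$ to be chosen. Put

$$M=1/|\delta|,\qquad \kappa=\kappa(|\delta|),\qquad \bar\pi=E\min(1,|\delta|^2\varepsilon^2)\ge\pi(M).$$

Chernoff's inequality gives, at level $z$,

$$|O_M|\le\sum_i\min(1,|\delta|^2\varepsilon_i^2)\le2N\bar\pi+z. \tag{10}$$

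Apply Lemma 5 at a truncation point that nearly attains the supremum defining $\kappa$. Since $\Sigma_M\ge\Sigma_{M_0}$, it gives $N\kappa\le C(\Sigma_M+z)$. The terms $(a_i-1)^2$ give $\Sigma_M\ge cN(\sigma-1)^2-CN|\delta|^2$. Finally, (2) gives

$$\sum_i\min\{1,(e_i-\varepsilon_i)^2\}\le C\Sigma_M+C\sum_i\min(1,|\delta|^2\varepsilon_i^2),$$

and (8) gives $\bar\pi\le C(\kappa+1/N)\ln N$. Altogether,

$$N\Lambda\le C(\Sigma_M+z). \tag{11}$$

Add the bounds of Lemmas 4 and 6, and use (10):

$$\sum_i\xi_i\le-(c_0-C|\delta|^{\alpha/2})\Sigma_M+CN\{\lambda^2\kappa+\bar\pi^{3/2}+\bar\pi|\delta|^{\alpha/2}+\bar\pi|\sigma-1|\}+Cz/\lambda.$$

By (8), both $\bar\pi^{3/2}$ and $\bar\pi|\delta|^{\alpha/2}$ are $o(\kappa)$ as $\delta\to0$. Also $\bar\pi=o(\sqrt\kappa)$, so $\bar\pi|\sigma-1|=o(1)\{\kappa+(\sigma-1)^2\}$. Choose the constants $\lambda$ and $\bar\delta$ small. By (11) the right side is then at most $-c_0\Sigma_M/2+Cz$. Applying (11) once more gives (9).

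*Step 4: one parameter with $|\delta|>\bar\delta$.* Lemma 5 with $M=1/\bar\delta$ gives $\Sigma_{M_0}\ge c_1N-z$ for a constant $c_1>0$. For any $M$,

$$\sum_{i\in O_M}\xi_i\le C\sum_{i\in O_M}(1+\rho(\varepsilon_i)).$$

Take a large constant $M$, and then a small constant $\lambda$, so that this sum and the middle term in Lemma 4 total at most $c_0c_1N/2$. Lemma 4 gives $\sum_i\xi_i\le-c_0c_1N/2+Cz$. This implies (9), since $\Lambda$ is bounded.

*Step 5: all parameters.* Add a grid for $\sigma$ of mesh $N^{-2}$, and apply (9) on the whole net with $z=CV\ln N$. Passing to a net point changes $\sum_i\xi_i$, and the last two terms of $N\Lambda$, by $O(1)$. By (8), the value of $\kappa$ at any parameter is at most four times its value at the net point, plus $C/N$. The proposition follows. ∎

**Theorem 1.** Let Assumptions 1–5 hold, and put

$$r_N^2=\frac{V\ln N}N+\inf_{m\in\mathcal M}\frac1N\sum_i\{m(x_i)-m^*(x_i)\}^2.$$

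With probability $1-O(1/N)$,

$$\Lambda(\hat\phi,\hat m,\hat\sigma)\le Cr_N^2.$$

In particular, $|\hat\phi-\phi^*|\le Cr_N$ for every error law in Assumption 4. If $P(|\varepsilon|>u)\sim cu^{-\alpha_0}$ with $0<\alpha_0<2$, then

$$|\hat\phi-\phi^*|\le Cr_N^{2/\alpha_0}.$$

*Proof.* Choose $m_1\in\mathcal M$ within $1/N$ of the infimum, and put $g_i=m_1(x_i)-m^*(x_i)$. Taylor's formula, (3) and Hoeffding's inequality give

$$\mathcal L(\phi^*,m_1,1)-\mathcal L^*\ge\sum_i\psi(\varepsilon_i)g_i-C\sum_ig_i^2\ge-CNr_N^2$$

with probability at least $1-1/N$. Compare this with Proposition 1, using $H\ge0$. The remaining claims follow from (8), and from $\kappa(r)\asymp r^{\alpha_0}$ under the tail condition. ∎

For a correct network of fixed width, $r_N^2\asymp\ln N/N$. The resulting rates cannot be improved by more than a logarithmic factor, even if the error law is known.

**Proposition 2.** Let $W$ satisfy Assumption 1, let $m^*=0$, and let the errors be Student with $\alpha_0\ne2$ degrees of freedom. No estimator of $\phi_0$ has error $o_p(N^{-1/\min(\alpha_0,2)})$ uniformly over $\phi^*=(r,0,\dots,0)$, $0\le r\le1/2$.

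*Proof.* Let $\rho_0$ be the negative log-density of the errors. Then $E\{\rho_0(\varepsilon-w)-\rho_0(\varepsilon)\}\le C\ln(1+w^2)$ for all $w$. Also $-\ln\det(I-rW)\le Cnr^2$, and each site has at most $d$ neighbors. The Kullback–Leibler divergence from the model with coefficient 0 to the model with coefficient $r$ is therefore at most

$$CN\{r^2+E\ln(1+r^2\varepsilon^2)\}\le CNr^{\min(\alpha_0,2)}.$$

Apply Le Cam's two-point argument. ∎

When the covariates are independent across observations, the network need not approximate the truth at all. In the next theorem the shock $u_i$ may depend on $x_i$ nonadditively, so heteroskedasticity is allowed.

**Theorem 2.** Replace $m^*(x_i)+\varepsilon_i$ in (1) by $u_i$. Suppose that the pairs $(x_i,u_i)$ are i.i.d., that $E(|x|^\alpha+|u|^\alpha)<\infty$ for some $\alpha>0$, and that $u$ has a bounded conditional density given $x$. Let Assumptions 1 and 3 hold, together with the conditions on $\mathbf A$ and the initial values in Assumption 2.

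Maximize $\mathcal L$ over $\Phi$, over $\sigma\ge1/\ln N$, and over networks with $h_N$ neurons and coefficients in $[-N,N]$. Here $h_N$ is nondecreasing and $h_N\le N^{1-\eta}$ for some $\eta\in(0,1)$. Then $\hat\phi\to\phi^*$ in probability.

*Proof.* Let $J^*$ be the infimum of $E\ell_\sigma(u-m(x))$ over $\sigma>0$ and all networks of finite width at most $\sup_Nh_N$. It is finite, by Gibbs' inequality and the density bound. Maximizing $\mathcal L$ means minimizing

$$J_N=\frac1N\sum_i\ell_\sigma(e_i)-\frac1n\ln\det B.$$

Each fixed network and scale in the infimum is eventually admissible. So the law of large numbers gives $\inf J_N\le J^*+o_p(1)$. In particular we may restrict to $\sigma\le\bar\sigma$, a constant.

Fix $\bar\delta>0$ and a parameter with $|\delta|\ge\bar\delta$. As in (2), $e_i=B_iu_i-m(x_i)-g_i$, where $g_i$ is $\sum_{j\ne i}K_{ij}u_j$ plus a constant. Define $J_i(g)=E\ell_\sigma(B_iu-m(x)-g)$. Networks are closed under scaling and under adding constants, so Lemma 3(i) gives

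$$J_i(g)+J_i(g')\ge2(J^*+\ln B_i)+\frac{\nu-1}2\ln\Big(1+\frac{(g-g')^2}{4\nu\bar\sigma^2}\Big). \tag{12}$$

Let $M=N^{\eta/3}$. Condition on the set $O=\{i:|x_i|+|u_i|>M\}$ and on its data. We have $|O|\ln N=o_p(N)$. Note that

$$|\rho(y+y')-\rho(y)|\le C\ln(2+|y'|). \tag{13}$$

Consequently, replacing the law of $(x,u)$ by its truncated version changes $J_i(g)$ by $o(1)$, uniformly in $g$ and the parameter.

For $i\notin O$, apply (12) with $g=g_i$. If $t>p$ and $j(i)\notin O$, obtain $g'$ by resampling $u_{j(i)}$. Otherwise take $g'=g$. By Lemma 1(ii), the conditional mean of $\sum_{i\notin O}\ell_\sigma(e_i)$ is at least

$$NJ^*+\sum_i\ln B_i+cN.$$

The omitted terms total at least $-|O|\ln\ln N$.

By (13) and the column sums of $K$, changing one pair outside $O$ changes the sum by at most $CM\ln N$. McDiarmid's inequality and $H\ge0$ give $J_N\ge J^*+c/2$, except with conditional probability $\exp\{-cN/(M\ln N)^2\}$.

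With probability tending to one all data are bounded by a power of $N$. A parameter grid with $\exp\{C(h_N+1)\ln N\}$ points then approximates $J_N$ to within $o(1)$. A union bound excludes all parameters with $|\delta|\ge\bar\delta$. ∎

### 5.2 Asymptotic Distribution

We return to model (1), with an exact maximizer and a network of fixed width.

**Assumption 6.** $\mathcal M=\{m_\theta:\theta\in\Theta\}$, where $\Theta$ is compact and the coefficients $\theta$ include the intercept. We have $m^*=m_{\theta^*}$, with $(\phi^*,\theta^*)$ interior. The error variance $s_\varepsilon^2$ is finite. The average fourth powers of the covariates and of the initial values are bounded. For large $N$,

$$\frac1N\sum_i\min\{1,(m_\theta(x_i)-m^*(x_i))^2\}\ge c|\theta-\theta^*|^2\quad\text{on }\Theta.$$

For a direction $\mathbf v=(\delta,\vartheta,\varsigma)$ in $(\phi,\theta,\sigma)$, put

$$b_i=\varsigma+\delta_0G_{ss},\qquad l_i=\delta'EZ_i+\vartheta'\nabla_\theta m_{\theta^*}(x_i)-\delta_0G_{ss}E\varepsilon.$$

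Let $\tau=s_\varepsilon^2E\psi'(\varepsilon)$ and $\iota=s_\varepsilon^2E\psi(\varepsilon)^2$. Define symmetric matrices by

$$N\,\mathbf v'\mathcal A_N\mathbf v=\sum_i\{E\psi'(\varepsilon)(l_i+b_i\varepsilon)^2+b_i^2\}+\tau\|K\|_F^2+\operatorname{tr}K^2, \tag{14}$$

$$N\,\mathbf v'\mathcal B_N\mathbf v=\sum_iE\{l_i\psi(\varepsilon)+b_i(\varepsilon\psi(\varepsilon)-1)\}^2+\iota\|K\|_F^2+\operatorname{tr}K^2.$$

**Assumption 7.** $\mathcal A_N\to\mathcal A$ and $\mathcal B_N\to\mathcal B$.

We call all coefficients other than the intercept and the scale *slopes*. Part (ii) below is a bound of the kind introduced by Hodges and Lehmann [15].

**Theorem 3.** Let Assumptions 1–4, 6 and 7 hold, and put $k_\nu=(\nu-1)/(\nu+1)$.

(i) $\mathcal A$ is positive definite, and

$$\sqrt N\,(\hat\phi-\phi^*,\ \hat\theta-\theta^*,\ \hat\sigma-1)\ \xrightarrow{d}\ \mathcal N(0,\mathcal A^{-1}\mathcal B\mathcal A^{-1}).$$

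(ii) Suppose also that the empirical variance of the $G_{ss}$ tends to zero, as on a queen lattice with both sides growing. Suppose that the quadratic forms

$$Q=\lim\frac1N\Big\{s_\varepsilon^{-2}\sum_i(l_i-\bar l)^2+\|K\|_F^2\Big\},\qquad Q_1=\lim\frac1N\operatorname{tr}K^2$$

in the slopes exist, where a bar denotes the average over $i$. Then the limiting covariance $\Omega_\nu$ of the slopes satisfies

$$\Omega_\nu\preceq k_\nu^{-2}(Q+Q_1)^{-1}.$$

For errors uniform on $\{-1,1\}$, equality holds for some contrast, provided there is a slope other than $\phi_0$.

The matrix $(Q+Q_1)^{-1}$ is the usual asymptotic covariance for the Gaussian likelihood, which corresponds to $\tau=\iota=1$.

*Proof.* *The information matrix.* With $\omega$ as in Lemma 3, we have $E\psi^2=\nu+1-\nu E\omega^2\le1$. Hence $E\psi'=1-2E\psi^2/(\nu+1)\ge k_\nu E\psi^2$. Together with (3) and the Cauchy–Schwarz inequality, this gives

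$$\tau\ge k_\nu\iota,\qquad \iota\ge1. \tag{15}$$

The matrix $K$ is block triangular, so $\operatorname{tr}K^2=T\delta_0^2\sum_{s\ne s'}G_{ss'}G_{s's}$. Each product is nonnegative under Assumption 3. By (7), (15) and Lemma 1(ii),

$$\mathbf v'\mathcal A_N\mathbf v\ge\frac cN\sum_i(l_i^2+b_i^2)+c|\delta|^2.$$

Assumption 6 bounds the Gram matrix of $\nabla_\theta m_{\theta^*}$ from below, so the right side is at least $c|\mathbf v|^2$.

*Consistency.* Assumption 5 holds with $V=1$. Matrices with bounded row and column sums are bounded on $\ell^2$ and $\ell^4$. Thus $\sum_iE|Z_i|^2=O(N)$ and $\sum_i|EZ_i|^4=O(N)$. Theorem 1 and the last condition of Assumption 6 now give consistency of the whole estimator.

*The score.* Write $\tilde\varepsilon=\varepsilon-E\varepsilon$ and $\psi_i=\psi(\varepsilon_i)$. The score in the direction $\mathbf v$ is

$$\sum_i\{l_i\psi_i+b_i(\varepsilon_i\psi_i-1)\}+\sum_{i\ne j}K_{ij}\psi_i\tilde\varepsilon_j.$$

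Its variance is $N\mathbf v'\mathcal B_N\mathbf v$. Since $\|K\|_F^2=O(N)$, replacing $\tilde\varepsilon_j$ by a bounded centered truncation changes the normalized score by an arbitrarily small amount in $L^2$.

After truncation, order the indices and write the score as a martingale, as in [14]. Its increments are at most $C(1+|l_i|)$, and $\sum_il_i^4=O(N)$ gives the Lindeberg condition. Changing $\varepsilon_j$ changes the predictable variation by at most $C\sum_i(|K_{ij}|+|K_{ji}|)(1+|l_i|)$. By the Efron–Stein inequality, this variation has variance $O(N)$. The martingale central limit theorem applies, and we then remove the truncation.

*The Hessian.* Direct differentiation shows that the expected negative Hessian at the truth is $N\mathcal A_N$. Near the truth, the second derivatives of $\rho(e_i/\sigma)$ are bounded by $C\Gamma_i^2$, where $\Gamma_i=1+|x_i|+|Z_i|+|\varepsilon_i|$. They are equicontinuous in the parameter when $\Gamma_i$ is bounded.

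Split each error into a bounded part and a centered remainder of small variance. The bounded parts contribute bounded average fourth moments to $\Gamma_i$, and the remainders contribute small average second moments. So the $\Gamma_i^2$ are uniformly integrable on average.

At the truth, drop the remainders from the polynomial factors $Z_i$ and $\varepsilon_i$. This changes the normalized Hessian by an arbitrarily small amount in $L^1$. What is left has variance $O(1/N)$ by the Efron–Stein inequality. The normalized log-determinant has bounded derivatives. Hence the normalized negative Hessian converges in probability to $\mathcal A$, uniformly on shrinking neighborhoods. Taylor's formula proves (i).

*Efficiency.* Use $\bar l$ and $\bar b$ as coordinates in place of the intercept and the scale. Since $\sum_i(b_i-\bar b)^2=o(N)$, both limiting forms become block diagonal. Their slope blocks are

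$$\mathcal A_1=\tau Q+Q_1,\qquad \mathcal B_1=\iota Q+Q_1.$$

By (15) and $Q_1\succeq0$, we have $\mathcal A_1\succeq k_\nu\mathcal B_1$ and $\mathcal B_1\succeq Q+Q_1$. Therefore

$$\mathcal A_1^{-1}\mathcal B_1\mathcal A_1^{-1}\preceq k_\nu^{-2}\mathcal B_1^{-1}\preceq k_\nu^{-2}(Q+Q_1)^{-1}.$$

Errors uniform on $\{-1,1\}$ satisfy (3), with $\tau=k_\nu$ and $\iota=1$. A nonzero slope direction $\mathbf v$ with $\delta_0=0$ has $Q_1\mathbf v=0$, and the contrast $Q\mathbf v$ attains equality. ∎

For the choice $\nu=8$ made in [1], the guaranteed efficiency on a lattice is $49/81$.

## 6 Examples

### 6.1 The Gaussian Likelihood under Heavy Tails

The Gaussian likelihood does not have the property in Theorem 1. Take $T=1$, $p=0$, a known zero mean, Cauchy errors, and $\phi_0^*\ne0$ interior to $\Phi$. Place half the sites in undirected pairs and half in undirected triangles. The diagonal of $G$ takes the distinct values

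$$g_2=\frac{\phi_0^*}{1-(\phi_0^*)^2},\qquad g_3=\frac{\phi_0^*}{(1-\phi_0^*)(2+\phi_0^*)}.$$

Up to a constant, the Gaussian profile log-likelihood per site is $n^{-1}\ln\det B-\ln\|B\varepsilon\|_2$. Its second derivative is uniformly bounded. Its first derivative at the truth is

$$\frac{\varepsilon'G\varepsilon}{\varepsilon'\varepsilon}-\frac{g_2+g_3}2.$$

The sum of squares has order $n^2$, while the off-diagonal terms are $o_p(n^2)$. The derivative therefore converges in law to $(g_2-g_3)\{S/(S+S')-1/2\}$, where $S,S'$ are i.i.d. positive stable variables. This limit is almost surely nonzero, so the Gaussian estimator is inconsistent. On the same data the Student estimator has error $O_p(\ln N/N)$.

### 6.2 Directed Weights with Negative Dependence

Assumption 3 cannot simply be removed. Put

$$\chi_\nu=\frac{\sqrt\nu-1}{\sqrt\nu+1},\qquad\text{so that}\qquad \frac{2\chi_\nu}{1+\chi_\nu^2}=k_\nu.$$

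**Theorem 4.** (i) Let Assumptions 1, 2, 4, 6 and 7 hold, and let $W$ be doubly stochastic. If $\phi_0^*>-\chi_\nu$, then some sequence of local maximizers has the limit law in Theorem 3(i).

(ii) Let $-1<\phi_0^*<-\chi_\nu$ and $p=0$. Let $W$ consist of disjoint directed triangles, and let the errors be uniform on $\{-1,1\}$. Suppose that $m^*=0\in\mathcal M$ and that Assumption 5 holds. Then $\hat\phi_0$ is inconsistent for every compact interval $\Phi\subset(-1,1)$ containing $\phi_0^*$ in its interior.

*Proof.* (i) The score and Hessian limits in Theorem 3 did not use Assumption 3. It is therefore enough to show that $\mathcal A$ is positive definite. For $\phi_0^*\ge0$ we have $\operatorname{tr}K^2\ge0$, as before.

Let $\phi_0^*=-a$ with $0<a<\chi_\nu$. Write the off-diagonal part of $G$ as $G^\circ=G^+-G^-$, using entrywise positive and negative parts. The identity $G=W-aWG$ gives, for $s\ne s'$,

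$$G_{ss'}=W_{ss'}(1-aG_{s's'})-a(WG^\circ)_{ss'}.$$

The first term is nonnegative by (5). So $G^-\le aWG^+$ entrywise. Since $W$ has operator norm 1, it follows that $\|G^-\|_F\le a\|G^+\|_F$. Hence

$$\operatorname{tr}\{(G^\circ)^2\}\ge-2\|G^+\|_F\|G^-\|_F\ge-\frac{2a}{1+a^2}\|G^\circ\|_F^2.$$

By (15),

$$\tau\|K\|_F^2+\operatorname{tr}K^2\ge\Big(k_\nu-\frac{2a}{1+a^2}\Big)\|K\|_F^2\ge cN|\delta|^2.$$

Positive definiteness follows as in Theorem 3.

(ii) Write $r=\phi_0^*$. Since $W^3=I$, we have $G=(r^2I+W+rW^2)/(1-r^3)$. Hold $m=0$, and take the direction $\delta_0=1$, $\varsigma=-G_{ss}$. Then $l_i=b_i=0$ and $\tau=k_\nu$.

The function $E\mathcal L/N$ does not depend on $N$, and its gradient vanishes at the truth. By (14), its second derivative in this direction is

$$-\frac{k_\nu(1+r^2)+2r}{(1-r^3)^2}>0.$$

The triangles are independent. So at some fixed admissible parameter, $\mathcal L-\mathcal L^*\ge cN$ with probability tending to one.

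On the other hand, Proposition 1 and Lemma 2 give $\mathcal L-\mathcal L^*\le CN\delta_0^2+o(N)$, uniformly over the parameters. Thus $|\hat\phi_0-\phi_0^*|$ stays bounded away from zero with probability tending to one. ∎

For $\nu=8$ the threshold is about $-0.478$.

This local failure requires finite variance. If $E\varepsilon^2=\infty$, then $\kappa(r)/r^2\to\infty$ as $r\to0$, and the term $TH$ in Proposition 1 is absorbed for small $\delta$. Theorem 1 then holds without Assumption 3, provided $\Phi$ lies in a sufficiently small fixed neighborhood of $\phi^*$.
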